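# Which preparations are learned? Recency bias and iterated weak dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kets and Voorneveld showed that players who choose their most recent best reply to beliefs based on the last $T$ periods end up in some minimal prep set. We ask which one. Suppose that memory is long, that every action has a non-negligible share of the initial history, and that beliefs do not neglect frequently observed actions. Then, with probability exponentially close to one, the players carry out an iterated elimination procedure, one round every $T$ periods. From a random initial history, a minimal prep set has non-vanishing probability under some such belief rule if and only if it is contained in a possible result of the procedure. In strategic forms of generic two-player extensive games, the procedure is iterated admissibility, up to outcome-equivalent strategies. In strategic forms of perfect-information games without chance moves or ties, it yields the backward induction outcome, for any number of players.

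*JEL classification:* C72, D83

*Keywords:* learning, minimal prep sets, recency, iterated admissibility, forward induction, backward induction.

## 1. Introduction

Iterated elimination of weakly dominated strategies underlies many backward and forward induction arguments, but it is hard to justify. A strategy is discarded because it does badly against some strategy of an opponent. That strategy is then discarded too, and the reason for the first deletion is gone (Samuelson, 1992). Epistemic foundations meet this difficulty with lexicographic beliefs (Brandenburger et al., 2008). Adaptive players have no such beliefs. Once they stop observing the offending strategy, they are indifferent and may drift back (cf. Samuelson, 1994).

This paper shows that a bias towards recent choices can do the work of lexicographic beliefs. In the model of Kets and Voorneveld (2005), each player draws a belief supported by the last $T$ periods and, among his best replies, picks the one he used most recently. They prove that play settles down in a minimal prep set (Voorneveld, 2004). Every such set is absorbing, and every pure Nash equilibrium is one, however incredible the threats that sustain it. So it is natural to ask which minimal prep sets are reached when players start out by trying everything.

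We answer this for long memories, under a regularity condition on beliefs. Starting from the whole game, let each player keep a minimal set of actions containing a best reply to every belief over his opponents' current sets, and repeat. We call this *pruning*. Our results are as follows.

- With probability $1-O(e^{-cT})$, play follows a pruning sequence, one round per $T$ periods (Theorem 4.1).
- Under a stronger condition on beliefs and a random start, every pruning sequence has probability bounded away from zero (Theorem 4.2).
- From a random start, the minimal prep sets that have non-vanishing probability under some regular belief rule are exactly those contained in the end of a pruning sequence (Theorem 4.3).

It follows that these myopic players perform iterated admissibility in generic two-player extensive games, and learn the backward induction outcome in perfect-information games without chance moves or ties (Corollary 4.5). As in the original model, they play the strategic form and observe each other's strategies. They need not know the tree or anybody else's payoffs.

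The earlier result closest in its conclusion is that of Marx (1999). She shows that *if* a certain type of adaptive learning converges, its limit is equivalent to a profile surviving iterated nice weak dominance. We assume no convergence, cover games without pure equilibria, and identify the order and timing of the deletions.

The closest model is that of Hurkens (1995), whose players have no bias and reach minimal curb sets. Proposition 5.1 shows that such players need not learn the backward induction outcome. The higher order dynamics of Laraki and Mertikopoulos (2013) deliver one round of weak dominance followed by iterated strict dominance. Clark et al. (2022) obtain a deletion procedure for Bayesian learners who observe strategies, but find that learning does not in general justify forward induction. Hart (2002) and Jehiel and Samet (2005) obtain backward induction from mutation or exploration at the nodes of the tree. Our players never choose anything but a best reply to recent play.

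Section 2 defines pruning and Section 3 the adjustment processes. Section 4 states the results and outlines the main argument. Section 5 examines the assumptions, and Section 6 concludes. Proofs are in the appendices.

## 2. Preliminaries

Let $G=\langle N,(A_i)_{i\in N},(u_i)_{i\in N}\rangle$ be a finite game with $n\ge2$ players and $A=\times_i A_i$. Put
$$m=\max_i|A_i|,\qquad D=\sum_i(|A_i|-1),$$
and assume $D\ge 1$. Product sets $Y=\times_iY_i\subseteq A$ are always nonempty. We identify them with the subgames obtained by restricting the action sets. An *action of $Y$* is an element of some $Y_i$.

A ***belief*** of player $i$ on $Y_{-i}$ is an element of $\Delta(Y_{-i}):=\times_{j\ne i}\Delta(Y_j)$. Open sets of beliefs are open relative to this set. The set of pure best replies in $A_i$ to a belief $\alpha$ is $BR_i(\alpha)$.

A set $Z_i\subseteq A_i$ ***covers*** $Y_{-i}$ if it meets $BR_i(\alpha)$ for every $\alpha\in\Delta(Y_{-i})$. A product set $Y$ is a ***prep set*** if each $Y_i$ covers $Y_{-i}$. It is ***minimal*** if it properly contains no other prep set.

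A ***pruning*** of a prep set $Y$ is a product set $Z\subseteq Y$ in which each $Z_i$ is an inclusion-minimal cover of $Y_{-i}$. Prunings exist and are again prep sets. In particular, a minimal prep set is its own pruning. A ***pruning sequence*** is a sequence
$$A=X^0\supseteq X^1\supseteq X^2\supseteq\cdots$$
in which each $X^{k+1}$ is a pruning of $X^k$. Once two consecutive terms agree, the sequence is constant. So it is constant from $X^D$ on, and we call $E=X^D$ its ***end***.

**Example 2.1** In the money-burning game (van Damme, 1989; Ben-Porath and Dekel, 1992; payoffs as in Osborne and Rubinstein, 1994), player 1 burns 0 or 1 before a battle of the sexes. Player 2 specifies a choice for each amount.

| | $BB$ | $BS$ | $SB$ | $SS$ |
|---|---|---|---|---|
| $0B$ | 3, 1 | 3, 1 | 0, 0 | 0, 0 |
| $0S$ | 0, 0 | 0, 0 | 1, 3 | 1, 3 |
| $1B$ | 2, 1 | −1, 0 | 2, 1 | −1, 0 |
| $1S$ | −1, 0 | 0, 3 | −1, 0 | 0, 3 |

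The equilibria $(0B,BB)$, $(0B,BS)$, $(0S,SS)$ and $(1B,SB)$ all form minimal prep sets. The unique pruning sequence removes $1S$, then $BS$ and $SS$, then $0S$, then $SB$, and finally $1B$. Its end is the forward induction solution $(0B,BB)$. ◁

## 3. Adaptive play

### 3.1. State space

Fix a memory length $T$. A ***state*** is a history of at least $T$ action profiles in which every action has occurred. The initial history ends in period 0.

The ***window*** in period $t\ge1$ is the product set $W^t$, where $W_i^t$ consists of the actions that $i$ chose in periods $t-T,\dots,t-1$. The ***count*** of an action is the number of those periods in which it was chosen. A set $Z_i$ is ***in front*** if each of its actions was chosen more recently than every action in $A_i\setminus Z_i$. The set $W^t_i$ is always in front.

An initial state is ***$\eta$-interior*** if every action of $A$ has count at least $\eta T$. In a ***random start***, the last $T$ profiles of the initial history are independent and uniform on $A$. For a random start we take $\eta=1/(2m)$. By Chernoff's bound, it is $\eta$-interior except with probability at most $nm\,e^{-T/(8m)}$.

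### 3.2. Transition probabilities

In period $t$, the players independently draw beliefs in $\Delta(W^t_{-i})$, from distributions that may depend on the last $T$ profiles. Each plays his most recent best reply to his belief.

An action is ***available*** if it is the most recent best reply to some belief in $\Delta(W^t_{-i})$. The process is ***positive*** if available actions always have positive probability. The positive processes form the class $\mathscr P$ of Kets and Voorneveld.

Play ***settles down*** in $X$ if, for each $i$, $X_i$ is the set of actions that $i$ chooses infinitely often. We use the following result (Kets and Voorneveld, 2005, Theorem 4.1 and the remark ending their Section 4):

> If the process is positive and $T\ge\max\{D+1,2m\}$, then from every state play almost surely settles down in a minimal prep set.

Since $T$ will vary, we consider ***families*** consisting of one process for each $T$. A family is ***regular*** if it satisfies (R), and ***uniform*** if it satisfies the stronger condition (U).

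**(R)** For each $\eta>0$ there is a $\delta(\eta)>0$, independent of $T$, with the following property. Suppose that every action of the window $W$ has count at least $\eta T$, and that $a_i$ is the most recent best reply throughout a nonempty open subset of $\Delta(W_{-i})$. Then $a_i$ is chosen with probability at least $\delta(\eta)$.

**(U)** There is a $\delta>0$, independent of $T$, such that every available action is always chosen with probability at least $\delta$.

**Example 3.1** For each $i$ and $W$, fix a finite set of beliefs on $W_{-i}$ that realizes every best-reply set arising there. Drawing uniformly from this set gives a uniform family.

Alternatively, as in the adaptive play of Young (1998), let a player sample $s$ of each opponent's last $T$ actions, independently and with replacement, and use the sample frequencies as his belief. This family is regular for every sufficiently large fixed $s$. Indeed, there are finitely many windows and recency orders, so (R) involves only finitely many open sets. For large $s$, each contains a belief whose probabilities are multiples of $1/s$. That belief is drawn with probability at least $\eta^{s(n-1)}$. ◁

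## 4. Selection and steps towards the proof

### 4.1. The sets that are learned

Given $\eta\in(0,1)$, we inspect the process in the periods
$$t_k=kT+\lfloor \eta T/4\rfloor,\qquad k=0,1,2,\dots$$

**Theorem 4.1** *Fix a game, a regular family, and $\eta\in(0,1)$. There are constants $C,c,\gamma>0$ such that, for every $T$ and every $\eta$-interior initial state, the following holds with probability at least $1-Ce^{-cT}$. There is a pruning sequence $(X^k)$, with end $E$, such that:*

*(a) $W^{t_k}=X^k$ for $k=0,\dots,D$;*

*(b) for every $k\ge0$ and in all periods $t\ge t_k$, each $X_i^{k+1}$ is in front and player $i$ chooses from it;*

*(c) in periods $1,\dots,t_D$, every action of $E$ has count at least $\gamma T$.*

By (b), deletions are permanent, and a player's recency order ends up ranking his actions by the number of rounds they survive. The proof has three steps, which repeat every $T$ periods.

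**Step 1:** While the window is $X^k$ and all its actions have large counts, each player soon brings a minimal cover $X_i^{k+1}$ of $X^k_{-i}$ to the front. His other actions are never chosen again. They may become best replies once more, but a more recent best reply always stands before them.

**Step 2:** Every action in $X_i^{k+1}$ is the most recent best reply on an open set of beliefs. So it is chosen many times before the window changes.

**Step 3:** One memory length later, the discarded actions have been forgotten, while the choices of Step 2 are still remembered. The window is now $X^{k+1}$, again with large counts.

The recency order thus retains the results of comparisons whose evidence has been forgotten. The next theorem shows that no pruning sequence can be excluded.

**Theorem 4.2** *Consider a uniform family and a random start.*

*(a) For every pruning sequence, the probability that it is the sequence in Theorem 4.1 is bounded away from zero as $T\to\infty$.*

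*(b) There is a $c'>0$ such that, with probability tending to one, the window equals the end $E$ of the realized sequence in all periods from $t_D$ to $t_D+e^{c'T}$.*

Uniform families therefore have two time scales. If $E$ is a minimal prep set, play is confined to it within $DT$ periods. Otherwise, the descent from $E$ to a minimal prep set takes exponentially long.

We can now answer the question in the title.

**Theorem 4.3** *Let $X$ be a minimal prep set, and consider a random start.*

*(a) If $X$ is contained in no end, then under every regular family the probability of settling down in $X$ is exponentially small in $T$.*

*(b) If $X$ is contained in an end, then under some regular family of positive processes this probability is bounded away from zero as $T\to\infty$. If $X$ is itself an end, this holds under every uniform family.*

### 4.2. Dominance and induction

A game satisfies ***transference of decisionmaker indifference*** (TDI; Marx and Swinkels, 1997) if $u_i(a_i,a_{-i})=u_i(b_i,a_{-i})$ implies $u_j(a_i,a_{-i})=u_j(b_i,a_{-i})$ for all $j$. Games are ***isomorphic*** if they agree after relabeling each player's actions. Weak dominance allows domination by mixed actions.

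***Iterated admissibility*** is the sequence $A=S^0\supseteq S^1\supseteq\cdots$ that deletes all weakly dominated actions of the current subgame at each step. An extensive game may be represented by its full or its reduced strategic form. An ***outcome*** is a distribution over terminal nodes.

**Proposition 4.4** *Let $(X^k)$ be any pruning sequence.*

*(a) Suppose that $G$ satisfies TDI. Then each $X^k$ is independent, up to isomorphism, of the pruning sequence. If $A=Y^0\supseteq Y^1\supseteq\cdots$ deletes at each step an arbitrary set of currently weakly dominated actions, then $X^k$ is isomorphic to a subgame of $Y^k$.*

*(b) Fix a finite two-player extensive form, possibly with chance moves. For all terminal payoffs outside a closed null set and all $k$, we have $X^k\subseteq S^k$, and the two sets generate the same outcomes.*

*(c) Let $G$ come from a finite perfect-information game without chance moves, in which no player is indifferent between two terminal nodes. Let $H\ge1$ be the maximal number of moves in a play. Then every profile in $X^H$ yields the backward induction outcome, and the end is a single profile.*

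This proposition is static. Part (a) adapts the order independence theorem of Marx and Swinkels (1997) to pruning. Part (c) parallels classical results on weak dominance (Moulin, 1979; Battigalli, 1997). Combining it with Theorem 4.1(b), and noting that $t_{k-1}\le kT$, gives:

**Corollary 4.5** *Take a regular family and an $\eta$-interior initial state. With probability at least $1-Ce^{-cT}$:*

*(a) in the games of Proposition 4.4(b), for every $k\geq 1$, all strategies chosen from period $kT$ on survive $k$ rounds of iterated admissibility;*

*(b) in the games of Proposition 4.4(c), the backward induction outcome occurs in every period from $HT$ on.*

Likewise, in Example 2.1, the players choose $(0B,BB)$ in every period from $5T$ on, except with exponentially small probability.

## 5. Discussion of assumptions

### 5.1. Prior play and payoffs

Some restriction on prior play is unavoidable, because an initial window that equals a minimal prep set is never left. For $T\ge m$, a random start produces any given such window with probability at least $|A|^{-T}$. So in Theorem 4.3(a), the probability cannot decay faster than exponentially.

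The link with iterated admissibility needs a condition on ties. Let player 1 get 1 from $a$ and $a'$, and 0 from $d$. Let player 2's payoffs from $(b,b')$ be $(0,0)$ against $a$, $(0,1)$ against $a'$, and $(1,0)$ against $d$. This game violates TDI. Iterated admissibility removes $d$ and then $b$. Yet $A$, $\{a\}\times\{b,b'\}$, $\{a\}\times\{b\}$ starts a pruning sequence, so Theorem 4.2 allows $b$ to be played forever.

### 5.2. Removing the bias

Could a fixed priority order, or a cautious tie-breaking rule, replace the bias? Consider the following tree. Player 1 chooses Out or In. After In, player 2 chooses $L$, which ends the game, or $R$. After $R$, player 1 chooses $l$ or $r$. We use the reduced strategic form, and two payoff functions for player 1.

| | Out | In, $L$ | In, $R$, $l$ | In, $R$, $r$ |
|---|---|---|---|---|
| player 1, game I | 2 | 1 | 3 | 0 |
| player 1, game II | 2 | 3 | 0 | 1 |
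| player 2, both games | 4 | 2 | 1 | 3 |

In both games the backward induction outcome is Out, so Corollary 4.5(b) predicts Out.

**Proposition 5.1** *Fix $T$ and $\varepsilon>0$. Let player 2's choice probabilities depend only on his own payoffs and on player 1's last $T$ actions. Let player 1 choose an action other than Out with probability at least $\varepsilon$ whenever Out is not a best reply to player 2's last action. Then in one of the two games, from every initial state, the outcome almost surely differs from Out infinitely often.*

The condition on player 1 holds in every positive process. It also holds in the process of Hurkens (1995), where every best reply to a belief on the window has positive probability.

## 6. Concluding remarks

The bias towards recent choices was introduced to explain why players confine themselves to small sets of actions. With long memories, interior starts and regular beliefs, it also determines which sets can arise, and in the extensive games above it reproduces the conclusions of iterated admissibility and backward induction.

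Three questions remain open:

- For a given belief rule, which minimal prep set inside a non-minimal end is eventually selected? Theorem 4.3 identifies only the possibilities across belief rules.
- What survives persistent mistakes, which can return a discarded action to the front?
- What changes if players observe terminal nodes rather than strategies?

## Appendix A Proof of Theorem 4.1

### A.1 Minimal covers

Fix a product set $Y$ and a player $i$. Two actions in $A_i$ are ***equivalent on $Y$*** if they give $i$ the same payoff against every profile in $Y_{-i}$. An action is ***robust on $Y$*** if it is a best reply throughout a nonempty open subset of $\Delta(Y_{-i})$. A ***robust class*** is an equivalence class of robust actions.

The next lemma is familiar from work on persistent retracts (Kalai and Samet, 1984; Balkenborg et al., 2013).

**Lemma A.1** *(a) Each robust class equals $BR_i(\alpha)$ for all $\alpha$ in some nonempty open subset of $\Delta(Y_{-i})$.*

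*(b) A set covers $Y_{-i}$ if and only if it meets every robust class. Hence the minimal covers are the sets consisting of one action from each robust class.*

**Proof.** The payoff difference between two inequivalent actions is a polynomial that does not vanish identically on $\Delta(Y_{-i})$. So the set $O$ of beliefs at which no two inequivalent actions tie is open and dense. On $O$, the best-reply set is a single class and is locally constant, so this class is robust. Conversely, an open set on which a robust action is optimal meets $O$. This proves (a), and the necessity in (b).

For sufficiency, write any belief as a limit of beliefs in $O$. Along a subsequence, the best-reply set is a fixed robust class. Its members remain optimal in the limit. □

**Lemma A.2** *Suppose that $Z_i$ is in front and covers $Y_{-i}$.*

*(a) The most recent best reply to any belief on $Y_{-i}$ lies in $Z_i$. So as long as the windows lie in $Y$, player $i$ chooses from $Z_i$, and $Z_i$ stays in front.*

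*(b) If $Z_i$ is a minimal cover, each of its actions is the most recent best reply throughout a nonempty open subset of $\Delta(Y_{-i})$. In particular, each is available whenever the window contains $Y$.*

**Proof.** The set $Z_i$ contains a best reply, and its actions are more recent than all others. This gives (a). For (b), Lemma A.1 provides, for each action in $Z_i$, an open set on which it is the only best reply in $Z_i$. □

### A.2 Proof of Steps 1 to 3

Let $L=\lfloor\eta T/(4D+4)\rfloor$. By enlarging $C$, we may assume that $T$ is so large that $L\ge\max\{D,m\}$. Then also $L\ge\eta T/(8D+8)$. Intervals below are sets of periods. For $k=0,\dots,D$, put
$$b_k=kT+kL,\qquad e_k=kT+(2D+2-k)L,\qquad I_k=(b_k,e_k],$$
and let $e_{-1}=0$. Each $I_k$ has at least $2L$ periods. Since $(2D+2)L\le\eta T/2$, we have $e_{k-1}\le b_k$. Moreover,
$$(D+1)L\le\lfloor\eta T/4\rfloor\le(D+2)L,$$
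so $t_k\in I_k$, and $t_k>b_k+L$ for $k<D$.

Define constants independent of $T$ by
$$\eta_0=\eta/2,\qquad \delta_k=\delta(\eta_k),\qquad \eta_{k+1}=\frac{\delta_k\eta}{16D+16}.$$

We construct $X^0,X^1,\dots$ inductively. The hypothesis $\mathrm H_k$ is that $X^0,\dots,X^k$ begin a pruning sequence and that play up to period $e_{k-1}$ guarantees the following, whatever beliefs are drawn later:

(i) In all periods $t\geq 1$ with $t>b_k-T$, each $X^k_i$ is in front and player $i$ chooses from it.

(ii) In all periods in $(e_{k-1},e_k]$, each action of $X^k$ has count at least $\eta_kT$.

For $k=0$, (i) is trivial. Condition (ii) holds because at most $\eta T/2$ periods of the initial history are forgotten by period $e_0$.

Under $\mathrm H_k$, (i) gives $W^t\subseteq X^k$ for all $t>b_k$. Together with (ii), this yields
$$W^t=X^k,\ \text{ with all counts at least }\eta_kT,\quad\text{for all }t\in I_k.\tag{1}$$
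Assume $\mathrm H_k$ for some $k<D$, and condition on play up to period $b_k$.

**Step 1.** Let $K_1,\dots,K_r$ be the robust classes of player $i$ on $X^k$, so $r\le m$. By Lemma A.1(a), the most recent member of $K_j$ is the most recent best reply on an open set. By (1) and (R), in every period of $I_k$ it is chosen with conditional probability at least $\delta_k$.

Divide the first $L$ periods of $I_k$ into $\lfloor L/m\rfloor$ blocks of length $m$, ignoring any remainder. In each block, with conditional probability at least $\delta_k^m$, player $i$ starts by choosing from $K_1,\dots,K_r$ in turn. So every player does this in some block, except with probability at most
$$n(1-\delta_k^m)^{\lfloor L/m\rfloor}.\tag{2}$$

Let $X_i^{k+1}$ consist of the $r$ actions chosen in player $i$'s first such run. They lie in $X^k_i$ by (i), and form a minimal cover of $X^k_{-i}$ by Lemma A.1(b). Thus $X^{k+1}$ is a pruning of $X^k$.

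At the end of the run, $X^{k+1}_i$ is in front. All later windows lie in $X^k$. By Lemma A.2(a), $X_i^{k+1}$ stays in front and player $i$ chooses from it forever. Since $b_k+L=b_{k+1}-T$, this is (i) for $k+1$.

**Step 2.** Suppose Step 1 succeeds, and consider the last $L$ periods of $I_k$. By (1), Lemma A.2(b) and (R), each action of $X^{k+1}$ has conditional probability at least $\delta_k$ in each of them. The number of times it is chosen therefore stochastically dominates a binomial variable with parameters $L$ and $\delta_k$. By Chernoff's bound, every action of $X^{k+1}$ is chosen at least $\delta_kL/2\ge\eta_{k+1}T$ times, except with probability at most
$$nm\,e^{-\delta_kL/8}.\tag{3}$$

**Step 3.** Since $e_{k+1}=e_k+T-L$, the periods in $(e_k-L,e_k]$ are remembered throughout $(e_k,e_{k+1}]$. This is (ii) for $k+1$, so $\mathrm H_{k+1}$ holds.

The sum of (2) and (3) over $k<D$ is at most $Ce^{-cT}$ for suitable constants. Outside the failure events, $\mathrm H_0,\dots,\mathrm H_D$ all hold. Put $X^k=X^D$ for $k>D$. Then (a) follows from (1). Claim (b) follows from (i), since $t_k>b_{k+1}-T$ for $k<D$. Claim (c) follows from (ii), with $\gamma=\min_{k\le D}\eta_k$, since $E\subseteq X^k$ for all $k$. □

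## Appendix B Proofs of Theorems 4.2 and 4.3

**Proof. [Theorem 4.2]** **(a):** Fix a pruning sequence $(X^k)$ and let $T$ be large. For $k=0,\dots,D$, put
$$s_k=k(T-m)-m,\qquad J_k=(s_k,s_k+m],\qquad J_k'=(s_k+m,s_k+2m].$$
These blocks are disjoint, and $J_0$ consists of the last $m$ periods of the initial history. We impose two demands on play.

- In $J_k$, player $i$ chooses all actions in $X_i^k\setminus X_i^{k+1}$ and then all actions in $X_i^{k+1}$, repeating the last one to fill the block.
- In $J'_k$, for $k\ge1$, he chooses only from $X_i^{k+1}$.

We claim that, once the demands with index at most $k$ are met, $X_i^{k+1}$ is in front and player $i$ chooses from it in all periods after $s_k+m$. For $k=0$ this is Lemma A.2(a). For $k\ge1$, it holds during $J'_k$ by the demands. By the claim for $k-1$, all windows after period $s_{k-1}+m+T=s_k+2m$ lie in $X^k$. So Lemma A.2(a) applies from then on.

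The demand on $J_0$ has probability at least $|A|^{-m}$. Let $k\ge1$ and suppose that all earlier demands have been met. Throughout $J_k$, the block $J_{k-1}$ is remembered, because $s_k+m-T=s_{k-1}$. So the window contains $X^{k-1}$. Also, $X^k_i$ is in front, so all its actions are available by Lemma A.2(b). Throughout $J_k'$, the window contains $X^k$ and $X_i^{k+1}$ is in front, so its actions are available.

By (U), all demands are therefore met with probability at least
$$|A|^{-m}\delta^{2mnD}.$$
On this event $W^{t_k}=X^k$ for each $k\le D$. Indeed, $J_k$ is remembered in period $t_k$ when $T$ is large, and for $k\ge1$ all remembered periods come after $s_{k-1}+m$. Subtracting the exponentially small probability that the conclusion of Theorem 4.1 fails proves (a).

**(b):** Condition on a history in which $W^{t_D}=E$ is an end and all its actions have count at least $\gamma T$. Play then stays in $E$. Whenever the window is $E$, every action of $E$ is available, by Lemma A.2(b).

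Let $\tau>t_D$ be the first period in which an action of $E$ is missing from the window. Counts fall by at most one per period, so $\tau\ge t_D+\gamma T$. That action was therefore not chosen in the $\lceil\gamma T\rceil$ periods before $\tau$, although in each it had probability at least $\delta$. A union bound gives
$$\Pr(\tau\le t_D+M)\le Mnm(1-\delta)^{\gamma T}.$$
Take $M=e^{c'T}$ with $c'=\delta\gamma/2$. □

**Proof. [Theorem 4.3]** Part (a) follows from Theorem 4.1(b).

For (b), note first that if a positive process stays in $X$ forever and $T$ is large, it almost surely settles down in $X$. This follows from the theorem of Kets and Voorneveld and the minimality of $X$. If $X$ is an end, Theorem 4.2(a) now gives the result.

Suppose that $X$ is a proper subset of an end $E$. Start from a uniform family, with $\gamma$ as in Theorem 4.1. Put $q=\lfloor\sqrt T\rfloor$. For all $T$ with $q>m$ and $q+1<\gamma T$, modify the process in states with $X\subseteq W\subseteq E$ as follows.

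*Rule 1.* Suppose that some remembered profile lies outside $X$, and that the most recent such profile contains an action outside $X$ with count at most $q+1$. Then each player $i$ is told to play the least recently used action in $X_i$.

*Rule 2.* Suppose that Rule 1 does not apply and $W=E$. Then each player who has an action in $E_i$ with count at most $q$ is told to play one such action, selected by a fixed order.

A player who is told to play an available action draws a belief to which it is the most recent best reply. Otherwise he draws as before. The prescribed actions lie in the window, so the new belief distributions depend only on the last $T$ profiles.

Consider a state with $W=E$ and all counts on $E$ above $q+1$. We show that the window almost surely becomes $X$.

*Up to the first application of Rule 1, the window stays $E$.* More precisely, each player's counts on $E_i$ are at least $q+1$, except that one may equal $q$. This is preserved from period to period. While $W=E$, play is in $E$ and all actions of $E$ are available. So Rule 2 raises a count of $q$ by one, and forgetting lowers just one of the player's counts by one.

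*Rule 1 almost surely applies at some time.* As long as it has not applied, there is a probability bounded away from zero that, for the next $T$ periods or until it applies, all players without instructions choose from $X$. If during that time Rule 2 prescribes an action outside $X$, Rule 1 applies in the next period. If neither rule ever does so, the window after $T$ periods lies in $X$, contradicting $W=E$.

*Rule 1 then leads to the window $X$.* When it first applies, all counts on $E$ exceed $m$. So the window stays $E$ for $m$ periods, the instructions can be followed, and each $X_i$ comes to the front. Thereafter the instructions can be followed by Lemma A.2(b), because $X_i$ is a minimal cover of $X_{-i}$ and cycling keeps $X$ in the window. Meanwhile, the most recent profile outside $X$ stays the same, and the counts of actions outside $X$ do not rise. So Rule 1 keeps applying until that profile is forgotten. The window is then $X$, and play never leaves $X$.

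It remains to restore positivity. There are finitely many configurations of the last $T$ profiles and the recency orders. So there is an $M_T$ such that, from every starting state considered above, the window becomes $X$ within $M_T$ periods with probability at least $3/4$. Let each player ignore his instruction, and draw as before, with probability $1/(4nM_T)$. The process is now positive, and reaches the window $X$ with probability at least $1/2$.

The new family is regular. Every modified state has an action in its window with count at most $q+1$, which for given $\eta$ is below $\eta T$ for all but finitely many $T$. For the remaining values of $T$, positivity supplies a lower bound.

Finally, by Theorems 4.1 and 4.2(a), the original process has probability bounded away from zero of reaching $W^{t_D}=E$ while all counts on $E$ stay at least $\gamma T$. Such paths visit no modified state, so they have the same probability under the new process. This proves (b). □

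## Appendix C Proofs of Propositions 4.4 and 5.1

**Proof. [Proposition 4.4]** **(a):** We use the triangle argument for confluence (Takahashi, 1995); Apt (2004) applies related methods to dominance.

For subgames $Y'\subseteq Y$, write $Y\to Y'$ if, for every $i$ and every belief on $Y_{-i}$, the set $Y'_i$ contains a maximizer of $i$'s payoff over $Y_i$. The minimal such $Y'$ are the prunings of $Y$ regarded as a game in its own right. If $Y$ is a prep set of $G$, they are the prunings of Section 2.

By Lemma A.1 applied to the game $Y$, two prunings of $Y$ select representatives of the same classes. By TDI, exchanging representatives, one player at a time, changes nobody's payoff. So all prunings of $Y$ have the same isomorphism type $\Phi Y$, which depends only on the type of $Y$. This proves the first claim. From now on, read $\to$ as a relation between isomorphism types.

If $Y\to Y'$, then $Y'$ contains a pruning of $Y$. That pruning contains a maximizer over $Y_i$, hence over $Y'_i$, for each belief on $Y'_{-i}$. Thus
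$$Y\to Y'\quad\Longrightarrow\quad Y'\to\Phi Y.\tag{4}$$
Applying (4) to its own conclusion gives
$$Y\to Y'\quad\Longrightarrow\quad \Phi Y\to\Phi Y'.\tag{5}$$

Let $A=Y^0\to Y^1\to\cdots$. We claim that a finite chain of arrows leads from $Y^k$ to $\Phi^kA$. This is trivial for $k=0$. If it holds for $k$, then (4) gives $Y^{k+1}\to\Phi Y^k$, and (5) gives a chain from $\Phi Y^k$ to $\Phi^{k+1}A$. Hence
$$X^k\text{ is isomorphic to a subgame of }Y^k.\tag{6}$$

A robust action of the game $Y^k$ is optimal there against a full-support belief, so it is not weakly dominated. By Lemma A.1(b), deleting weakly dominated actions is therefore an instance of $\to$. This proves (a).

**(b):** We first show that two properties hold outside a closed null set of terminal payoffs.

(G1) Pure profiles with different outcomes give different payoffs to each player.

(G2) For every product set $Y$, a best reply to a full-support belief on $Y_{-i}$ is robust on $Y$.

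Property (G1) fails only on finitely many hyperplanes. For (G2), fix $i$, $Y$ and $a_i$, and let $j$ be the opponent. The set $F$ of player $i$'s terminal payoff vectors at which (G2) fails for $a_i$ is semialgebraic. So it suffices to show that $F$ has empty interior.

Take a point of $F$, and a full-support belief $\alpha$ to which $a_i$ is a best reply. Add $\varepsilon>0$ to $i$'s payoff at every terminal node that has positive probability under $(a_i,y)$ for some $y\in Y_j$. Against $\alpha$, action $a_i$ gains $\varepsilon$, and no action gains more.

Suppose that $b_i$ also gains $\varepsilon$. Then for each $y\in Y_j$, every terminal node reached under $(b_i,y)$ is consistent with $a_i$, and so has the same probability under $(a_i,y)$. The two outcomes are therefore equal, and $b_i$ is equivalent to $a_i$ on $Y$. Thus, after the perturbation, all inequivalent actions are strictly worse than $a_i$ against $\alpha$, so $a_i$ is robust. Hence $F$ has empty interior.

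Assume (G1) and (G2). We prove by induction that:

- $S^k$ is a prep set containing $X^k$;
- for each player $j$, there is a map $\rho_j:S^k_j\to X^k_j$ that preserves outcomes against every action of the opponent in $S^k$.

This is trivial for $k=0$. Suppose it holds for $k$. An action in $S_i^k$ earns the same against $\alpha\in\Delta(S_j^k)$ as against the image belief $\rho_j\alpha$. As $S_i^k$ contains a best reply to both, such an action is a best reply to one if and only if it is a best reply to the other. So a subset of $S_i^k$ covers $S_j^k$ if and only if it covers $X_j^k$. It follows that $X_i^{k+1}$ is a minimal cover of $S_j^k$. By Lemma A.1, it consists of one action from each robust class on $S^k$.

In a two-player game, an action is not weakly dominated if and only if it is a best reply to a full-support belief (Pearce, 1984, Lemma 4). Since $S^k$ is a prep set, (G2) shows that $S_i^{k+1}$ consists of the actions in $S_i^k$ that are robust on $S^k$. Hence $X_i^{k+1}\subseteq S_i^{k+1}$, and $S^{k+1}$ is a prep set. Each action in $S_i^{k+1}$ is equivalent on $S^k$ to one in $X_i^{k+1}$, and by (G1) this equivalence preserves outcomes. This completes the induction.

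Applying $\rho_1$ and then $\rho_2$ shows that $S^k$ and $X^k$ generate the same outcomes.

**(c):** The absence of ties implies TDI. The *height* of a node is the maximal number of moves remaining there. Let $Y_i^k$ consist of the strategies that prescribe the backward induction move at every node of $i$ with height at most $k$ at which they are defined. Then $Y^0=A$.

We show that $Y^k\to Y^{k+1}$. Given $a_i\in Y_i^k$, let $a_i'\in Y^{k+1}_i$ agree with $a_i$ at nodes of height above $k+1$. Against any profile in $Y^k_{-i}$, both strategies produce the same play until a node of height at most $k+1$ is reached. If an opponent moves there, he makes the same move in both cases. At all later nodes the opponents follow backward induction, to which backward induction play by $i$ is an optimal response. So $a_i'$ does at least as well as $a_i$, and $Y^k\to Y^{k+1}$.

All profiles in $Y^H$ yield the backward induction outcome. By (6), all profiles in $X^H$ yield the same payoffs as that outcome, and hence, as there are no ties, the outcome itself. All actions in $X_i^H$ are then equivalent on $X^H$, so the next pruning is a single profile. □

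**Proof. [Proposition 5.1]** Let $p$ be the probability that player 2 chooses $R$ after $T$ periods of Out. It is the same in both games. If $p>0$, take game I, where Out is not a best reply to $R$. If $p=0$, take game II, where Out is not a best reply to $L$.

Consider the event that player 1 chooses Out from some period on. By the conditional Borel–Cantelli lemma, on this event player 2 almost surely chooses the action just named infinitely often. Each time, player 1 next chooses an action other than Out with conditional probability at least $\varepsilon$. By the same lemma, the event has probability zero. □
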